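# Complexity of an Interior Augmented Lagrangian Algorithm for Convex Optimization with Many Quadratic and Second-Order Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** constrained optimization, augmented Lagrangian methods, multiple penalty parameters, Lewis weights, complexity theory.

## Abstract

We study convex problems in $n$ variables with $m$ convex quadratic or second-order cone constraints, together with linear constraints that are kept in the subproblems. Each general constraint has its own penalty parameter. We choose these parameters and the multiplier estimates so that accuracy $\varepsilon$ is reached after $O(\sqrt n\,p^{13}\log(np\Gamma/\varepsilon))$ iterations, where $p=O(\log 2mn)$ and $\Gamma$ is a known bound on the data and on the distance to a solution. The number of constraints thus enters only through its logarithm. For a quadratic objective, an iteration takes one full Newton step on the augmented Lagrangian, subject to the linear constraints. If these are equations, it costs $O(p^2(mn^2+n^3))$ exact real operations. No constraint qualification is needed, and the starting point need only satisfy the linear constraints. The iteration bound also holds, with $p=O(\kappa+\log 2mn)$, for twice continuously differentiable convex constraints whose Hessians stay within a factor $\kappa$ of known matrices.

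## 1 Introduction

This paper concerns the minimization of a convex function

$$f(x),\qquad x\in\Re^n, \tag{1.1}$$

subject to the general convex constraints

$$c_i(x)\le 0,\qquad 1\le i\le m, \tag{1.2}$$

and the linear constraints

$$Ax-b\ge 0. \tag{1.3}$$

We have in mind problems where $m$ is much larger than $n$, as in robust optimization and discretized semi-infinite programming.

The augmented Lagrangian approach of Hestenes (1969) and Powell (1969), applied after adding slack variables $s$, works with

$$\Phi(x,s,\lambda,\mu)=f(x)+\sum_r\Big[\lambda_r(c_r(x)+s_r)+\frac{1}{2\mu_r}(c_r(x)+s_r)^2\Big]. \tag{1.4}$$

Conn, Gould, Sartenaer and Toint (1996) analyze a framework in which (1.3) stays in the subproblem, different constraints receive different penalty parameters, and the multiplier estimates may be chosen flexibly. They propose separate parameters as a way to account for differences in nonlinearity, and show that this freedom preserves convergence. Their analysis leaves open how much it can gain, and does not bound the work spent in the subproblems. Laude (2026) bounds the number of Newton steps for Bregman variants on convex problems, under a metric subregularity assumption.

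We show that, for a class containing all convex quadratic and second-order cone constraints, this freedom removes the polynomial dependence of the number of Newton steps on $m$. Up to logarithmic factors, $\sqrt n$ steps suffice (Theorem 6.1). For dense problems with a quadratic objective and $m\ge n$, linear inequalities being counted among the $m$ constraints, the total work is $mn^{5/2}$ up to such factors (Corollary 6.2). The input itself has size $mn^2$.

The relevant comparisons come from interior point theory. We omit logarithmic factors.

- The logarithmic barrier needs $O(\sqrt m)$ iterations for quadratic and second-order cone constraints (Nesterov and Nemirovskii, 1994). Redundant constraints can make its central path nearly this hard to follow (Deza, Nematollahi and Terlaky, 2008).
- The volumetric-logarithmic barrier of Anstreicher (2004) needs $O((mn)^{1/4})$ iterations for convex quadratic constraints.
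- The cutting plane method of Vaidya (1996) needs $O(n)$ evaluations of all the constraints.
- The universal barrier of Nesterov and Nemirovskii needs $O(\sqrt n)$ iterations, but its derivatives are $n$-dimensional integrals.
- Lee and Sidford (2014, 2019) obtained $O(\sqrt n)$ inexpensive iterations for linear constraints, by reweighting them.

The closest recent work is the matrix version of the Lee–Sidford barrier developed by Song and Zhang (2026) for semidefinite programming. Quadratic and second-order cone constraints can be written as linear matrix inequalities, and we claim no priority over iteration bounds obtainable by that route. We show here that scalar multipliers and penalty parameters suffice, so that an iteration costs little more than assembling and factorizing the Hessian of (1.4). Our constraints also need not be semialgebraic or three times differentiable.

The use of Lewis weights with an exponent of order $\log m$ is due to Lee and Sidford. The new difficulty is that the gradients of curved constraints rotate. The weights respond strongly to this rotation, and the gradient of the associated barrier is no longer a combination of constraint gradients. We therefore dispense with a barrier function. We weight the gradient, the curvature and the denominator of each constraint on three widely separated scales, which makes the rotation a small perturbation. The resulting vector field need not be a gradient, but its Jacobian is close enough to the Hessian of the constraint terms in (1.4) for a Newton step to contract. Keeping part of the problem intact in each step follows Conn et al. (1996) and, for path-following methods, Tran-Dinh, Kyrillidis and Cevher (2014).

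The result has two limitations. The multipliers are computed from the weights, not from the classical first-order formula, and the slacks stay positive, so the algorithm is also an interior point method. Moreover, its constants are very large, and we make no claim about practical efficiency.

Section 2 gives the assumptions and Section 3 the algorithm. Section 4 studies how the weights vary. Convergence is proved in Section 5 and the complexity bounds in Section 6. Sections 7 and 8 contain extensions and conclusions.

## 2 The problem and its notation

We assume the following throughout.

**AS1:** The set $\mathcal B=\{x\mid Ax-b\ge0\}$ is nonempty, and $f$ is convex and continuously differentiable on $\Re^n$.

**AS2:** For each $i$,

$$c_i(x)=d_i(x)\,\phi_i\!\left(\frac{z_i(x)}{d_i(x)}\right)+l_i(x)\qquad\text{on }\{x\mid d_i(x)>0\}, \tag{2.1}$$

where $d_i$ and $l_i$ are affine functions, $z_i$ is an affine map with Jacobian $Z_i$, and $\phi_i$ is twice continuously differentiable with

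$$\phi_i(0)=0,\qquad \nabla\phi_i(0)=0,\qquad \kappa^{-1}I\preceq\nabla^2\phi_i\preceq I .$$

With $\phi_i=\frac12\|\cdot\|^2$ and $\kappa=1$, the choice $d_i\equiv1$ gives all linear and convex quadratic constraints. The choice $l_i=-d_i/2$ gives the cone constraint $\|z_i(x)\|\le d_i(x)$, whose apex is treated in Section 6. With $d_i\equiv1$ and general $\phi_i$, we obtain every twice continuously differentiable function satisfying $\kappa^{-1}Q_i\preceq\nabla^2c_i(x)\preceq Q_i$ for a fixed $Q_i\succeq0$.

Sections 2 to 5 use one more assumption, which is removed in Section 6.

**AS3:** None of the maps $(d_i,z_i,l_i)$ is constant, and there is no nonzero direction along which all of them are constant.

We treat the denominators as additional constraints by setting $c_{m+i}=-d_i$. The index $i$ runs from $1$ to $m$. The index $r$ runs from $1$ to $2m$, here and in (1.4). Let $\Omega$ be the open convex set where every $c_r$ is negative. For $x\in\Omega$, define

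$$s_r=-c_r(x),\qquad u_r=\frac{\nabla c_r(x)}{s_r},\qquad \zeta_i=\frac{z_i(x)}{d_i(x)},\qquad Y_i=\frac{(Z_i-\zeta_i\nabla d_i^T)^T}{\sqrt{s_is_{m+i}}}.$$

Given a direction $h$, a dot denotes differentiation along $h$, and we write

$$\tau_r=\tau_r(h)=u_r^Th,\qquad |h|_i^2=\tau_i^2+\|Y_i^Th\|^2+\tau_{m+i}^2 .$$

Note that $|h|_i=0$ exactly when $(d_i,z_i,l_i)$ is constant along $h$.

**Lemma 2.1** *On $\Omega$ we have $\nabla^2c_i=s_iY_i\nabla^2\phi_i(\zeta_i)Y_i^T$, and*

$$\begin{aligned}
\dot u_i&=\tau_iu_i+Y_i\nabla^2\phi_i(\zeta_i)Y_i^Th,\\
\dot Y_i&=\tfrac12(\tau_i+\tau_{m+i})Y_i+u_{m+i}(Y_i^Th)^T,\\
\dot u_{m+i}&=\tau_{m+i}u_{m+i}.
\end{aligned}\tag{2.2}$$

**Proof.** Differentiating (2.1) gives

$$\nabla c_i=Z_i^T\nabla\phi_i(\zeta_i)+\big(\phi_i(\zeta_i)-\zeta_i^T\nabla\phi_i(\zeta_i)\big)\nabla d_i+\nabla l_i. \tag{2.3}$$

Moreover, $\dot s_r=-\tau_rs_r$ and $\dot\zeta_i=(Z_i-\zeta_i\nabla d_i^T)h/d_i=\sqrt{s_i/d_i}\;Y_i^Th$. The formulae follow from the product rule. □

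The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\|\cdot\|_F$ the Frobenius norm. For a symmetric matrix $X$, we write $|X|=(X^2)^{1/2}$, and $\pm X\preceq N$ means $-N\preceq X\preceq N$. The normal cone of $\mathcal B$ at $x$ is $\mathcal N(x)$.

## 3 Statement of the algorithm

All constants are determined by $m$, $n$ and $\kappa$:

$$\begin{gathered}
p=\max(3,\kappa,\log 2mn),\quad q=20p,\quad \beta=1-\frac1p,\quad \theta=\frac1{64p^2},\quad K=q^{7/2},\\
\rho=2q^8,\quad L=2q^{11},\quad \chi=\frac1{8q},\quad \omega=\frac{\chi}{4L},\quad \eta=\frac{\chi\omega}{\rho},\quad \delta=\frac{8\chi\omega}{\sqrt n}.
\end{gathered}\tag{3.1}$$

At $x\in\Omega$, we describe the $i$-th constraint by the matrices

$$N_{i1}=u_iu_i^T,\qquad N_{i2}=K^2Y_iY_i^T,\qquad N_{i3}=K^4u_{m+i}u_{m+i}^T,\qquad N_i=\sum_{j=1}^3N_{ij}.$$

By AS3, each $N_i$ is nonzero and $\sum_iN_i\succ0$. For a positive vector $\sigma\in\Re^m$, put

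$$H(\sigma)=\sum_i\sigma_i^\beta N_i,\qquad \Psi_{ij}(\sigma)=\sigma_i^\beta\operatorname{tr}\big(H(\sigma)^{-1}N_{ij}\big),\qquad \Psi_i=\sum_j\Psi_{ij},$$

and define $V(\sigma)\in\Re^{2m}$ by

$$V_i=2\Psi_{i1}+\Psi_{i2}+\theta\Psi_i,\qquad V_{m+i}=\Psi_{i2}+2\Psi_{i3}+\theta\Psi_i. \tag{3.2}$$

The integer coefficients in (3.2) are the powers of $1/s_i$ and $1/s_{m+i}$ in the three matrices. The terms in $\theta$ keep the two weights comparable. We have

$$\sum_i\Psi_i=n,\qquad \theta\Psi_i\le V_i,V_{m+i}\le3\Psi_i,\qquad 2n\le\sum_rV_r\le3n. \tag{3.3}$$

These quantities are unchanged if all the $N_{ij}$ undergo the same nonsingular congruence.

We use the fixed point of $\Psi=(\Psi_1,\dots,\Psi_m)$. It is a block version of the weights of Lewis (1978); see Cohen and Peng (2015), Jambulapati et al. (2023) and Manoj and Ovsiankin (2025). We compute it by a variant of the multiplicative algorithm of optimal design (Titterington, 1976; Cohen et al., 2019), and include a proof for completeness.

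**Lemma 3.1** *For each $x\in\Omega$, the map $\Psi$ has a unique positive fixed point $\sigma(x)$. Let $\sigma^0=(n/m,\dots,n/m)$, $\sigma^{\ell+1}=\Psi(\sigma^\ell)$ and*

$$J=\big\lceil 2p\log(12n\sqrt{2p}/\eta)\big\rceil=O(p^2).$$

*Then $\|V(\sigma^J)-V(\sigma(x))\|_1\le\eta$.*

**Proof.** Let $\sigma^*$ maximize $\det H(\sigma)$ over $\{\sigma\ge0\mid\sum_i\sigma_i=n\}$. It is positive, because $N_i\ne0$ and $t^\beta$ has infinite slope at zero. The optimality conditions say that $\Psi(\sigma^*)$ is a multiple of $\sigma^*$, and so $\Psi(\sigma^*)=\sigma^*$ by (3.3). After a congruence, we may assume that $H(\sigma^*)=I$. Then $\sigma_i^*=(\sigma_i^*)^\beta\operatorname{tr}N_i$.

Take any positive $\sigma$ with sum $n$, and write $H=H(\sigma)$. Jensen's inequality in an eigenbasis of $H$ gives

$$\sum_i\sigma_i^*\log\frac{\operatorname{tr}(H^{-1}N_i)}{\operatorname{tr}N_i}\ \ge\ -\sum_i\sigma_i^*\frac{\operatorname{tr}(N_i\log H)}{\operatorname{tr}N_i}=-\log\det H\ \ge\ 0 .$$

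Hence the relative entropy $\mathcal D(\sigma)=\sum_i\sigma_i^*\log(\sigma_i^*/\sigma_i)$ satisfies $\mathcal D(\Psi(\sigma))\le\beta\mathcal D(\sigma)$. This proves uniqueness. Since $\mathcal D(\sigma^0)\le n\log m\le np$, Pinsker's inequality $\|\sigma-\sigma^*\|_1^2\le2n\mathcal D(\sigma)$ gives

$$\Delta:=\|\sigma^J-\sigma^*\|_1\le n\sqrt{2p}\,e^{-J/(2p)}\le\eta/12 .$$

Now let $\sigma=\sigma^J$. From $|t^\beta-1|\le|t-1|$ we obtain $\sum_i|\sigma_i^\beta-(\sigma_i^*)^\beta|\operatorname{tr}N_i\le\Delta$. Thus $\operatorname{tr}|H-I|\le\Delta\le\frac12$, so $\|H^{-1}\|\le2$ and $\operatorname{tr}|H^{-1}-I|\le2\Delta$. Therefore

$$\sum_{i,j}|\Psi_{ij}(\sigma)-\Psi_{ij}(\sigma^*)|\le\sum_i|\sigma_i^\beta-(\sigma_i^*)^\beta|\operatorname{tr}(H^{-1}N_i)+\operatorname{tr}|H^{-1}-I|\le4\Delta .$$

By (3.2), the error in $V$ is at most $12\Delta\le\eta$. □

From now on $\sigma=\sigma(x)$, $\sigma_{ij}=\Psi_{ij}(\sigma)$ and $v=V(\sigma)$. We define

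$$G(x)=\sum_rv_ru_r,\qquad M(x)=4p\sum_rv_ru_ru_r^T+\sum_iv_iY_iY_i^T, \tag{3.4}$$

and the norms $\|h\|_x=(h^TM(x)h)^{1/2}$ and $\|g\|_x^*=(g^TM(x)^{-1}g)^{1/2}$. For $\nu>0$, we call the pair $(x,\nu)$ *centred* if $x\in\Omega\cap\mathcal B$ and

$$\|\xi/\nu+G(x)\|_x^*\le\omega\qquad\text{for some }\xi\in\nabla f(x)+\mathcal N(x). \tag{3.5}$$

Section 6 constructs such a pair explicitly.

**Algorithm 3.1**

**Step 0 [Initialization].** A centred pair $(x_0,\nu_0)$ and an accuracy $\varepsilon>0$ are given. Set $k=0$.

**Step 1 [Test for convergence].** If $6n\nu_k\le\varepsilon$, stop.

**Step 2 [Disaggregated updates].** Compute $\tilde v=V(\sigma^J)$ at $x_k$ as in Lemma 3.1. For each $r$, set

$$s_r=-c_r(x_k),\qquad \lambda_r=\frac{\nu_k\tilde v_r}{s_r},\qquad \mu_r=\frac{s_r}{4p\lambda_r}.$$

**Step 3 [Inner iteration].** With all coefficients evaluated at $x_k$, let $h_k$ minimize

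$$f(x_k+h)+\sum_r\Big[\lambda_r\nabla c_r^Th+\frac{(\nabla c_r^Th)^2}{2\mu_r}\Big]+\frac12\sum_i\lambda_is_i\|Y_i^Th\|^2 \tag{3.6}$$

subject to $x_k+h\in\mathcal B$. Set $x_{k+1}=x_k+h_k$.

**Step 4 [Aggregated update].** Set $\nu_{k+1}=\nu_k/(1+\delta)$, increase $k$ by one and return to Step 1.

If $f$ is quadratic and $\phi_i=\frac12\|\cdot\|^2$, Lemma 2.1 shows that (3.6) is the second-order Taylor model of $\Phi(\cdot,s,\lambda,\mu)$ at $x_k$. Step 3 is then one Newton step. In general, $f$ is kept exactly and $\nabla^2\phi_i$ is replaced by its upper bound $I$.

## 4 Sensitivity analysis

We first show that the norm $\|\cdot\|_x$ controls every constraint, however small its weight.

**Lemma 4.1** *For $x\in\Omega$ and all $h$,*

$$\sum_i\sigma_i|h|_i^2\le64p^2\|h\|_x^2,\qquad \sum_i\sigma_i(|\tau_i|+|\tau_{m+i}|)^2\le32p\|h\|_x^2, \tag{4.1}$$

$$\max_i|h|_i\le\rho\|h\|_x,\qquad \|G(x)\|_x^*\le\tfrac12\sqrt n. \tag{4.2}$$

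**Proof.** The inequalities (4.1) follow from (3.4) and $v_i,v_{m+i}\ge\theta\sigma_i$.

Let $H=H(\sigma)$. The fixed point equation gives $\operatorname{tr}(H^{-1}N_i)=\sigma_i^{1/p}\le n^{1/p}\le e$. Hence $N_i\preceq eH$ and $\sigma_i^\beta N_i\preceq\sigma_iH$. The indices with $\sigma_i\le1/(2m)$ therefore contribute at most $H/2$ to $H$. For the others, $\sigma_i^\beta\le(2m)^{1/p}\sigma_i\le e\sigma_i$. It follows that $N_i\preceq2e^2\sum_a\sigma_aN_a$, and so

$$|h|_i^2\le h^TN_ih\le16K^4\sum_a\sigma_a|h|_a^2\le(32pK^2)^2\|h\|_x^2\le\rho^2\|h\|_x^2 .$$

Finally, $(G^Th)^2\le(\sum_rv_r)(\sum_rv_r\tau_r^2)\le\frac{3n}{4p}\|h\|_x^2$, and $p\ge3$. □

We need an elementary matrix inequality.

**Lemma 4.2** *Let $W_a$ be nonzero positive semidefinite matrices whose sum is $I$. Then every symmetric $X$ satisfies*

$$\sum_a\frac{(\operatorname{tr}|X|W_a)^2}{\operatorname{tr}W_a}\le\|X\|_F^2 .$$

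*If $\pm X_a\preceq\gamma_aW_a$ for all $a$, then $\|\sum_aX_a\|_F^2\le\sum_a\gamma_a^2\operatorname{tr}W_a$.*

**Proof.** The Cauchy–Schwarz inequality gives $(\operatorname{tr}|X|W_a)^2\le\operatorname{tr}W_a\,\operatorname{tr}X^2W_a$, and summation proves the first claim. For the second, take $X=\sum_aX_a$. Splitting $X$ into its positive and negative parts gives

$$\|X\|_F^2=\sum_a\operatorname{tr}XX_a\le\sum_a\gamma_a\operatorname{tr}|X|W_a .$$

Now apply the Cauchy–Schwarz inequality and the first claim. □

Consider arrays $b=(b_{ij})$, indexed by the pairs with $N_{ij}\neq0$. We use the inner product $\langle b,b'\rangle=\sum\sigma_{ij}b_{ij}b'_{ij}$ and its norm $\|\cdot\|_\sigma$. A vector $y\in\Re^m$ is identified with an array that does not depend on $j$, so that $\|y\|_\sigma^2=\sum_i\sigma_iy_i^2$. The orthogonal projection onto such arrays is denoted by $\Pi$.

The next lemma separates the response of the weights to a rescaling of the $N_{ij}$ from their response to other changes.

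**Lemma 4.3** *The function $\sigma(x)$ is continuously differentiable on $\Omega$. At each $x$ there is a linear map $\mathcal L$, acting on families $D=(D_{ij})$ of symmetric matrices, such that $\dot\sigma_{ij}=\mathcal L(\dot N)_{ij}$ and the following hold.*

*(i) If $D_{ij}=b_{ij}N_{ij}$, then $\mathcal L(D)_{ij}=\sigma_{ij}(Tb)_{ij}$, read as zero when $N_{ij}=0$. Here $T$ is self-adjoint and $0\preceq T\preceq pI$.*

*(ii) If $\pm D_{ij}\preceq\gamma_iN_i$ for all $i,j$, then $\pi_i=\max_j|\mathcal L(D)_{ij}|/\sigma_i$ satisfies*

$$\|\pi\|_\sigma\le12p\|\gamma\|_\sigma,\qquad \pi_i\le3p\gamma_i+6p^2\|\gamma\|_\sigma. \tag{4.3}$$

**Proof.** Apply a fixed congruence so that $H(\sigma)=I$ at the given point. Write $w_i=\sigma_i^\beta$ and $D_i=\sum_jD_{ij}$. Then $\sigma_{ij}=w_i\operatorname{tr}N_{ij}$, and Lemma 4.2 applies both to the matrices $w_iN_i$ and to the nonzero $w_iN_{ij}$.

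Linearizing the fixed point equations gives the following system for $g=\mathcal L(D)$:

$$\begin{gathered}
g_{ij}=\beta y_i\sigma_{ij}+w_i\operatorname{tr}D_{ij}-w_i\operatorname{tr}(EN_{ij}),\\
y_i=\frac1{\sigma_i}\sum_jg_{ij},\qquad E=\sum_iw_i(\beta y_iN_i+D_i).
\end{gathered}\tag{4.4}$$

Define

$$(Pb)_{ij}=\frac{\operatorname{tr}\big(N_{ij}\sum_{a,j'}w_ab_{aj'}N_{aj'}\big)}{\operatorname{tr}N_{ij}} .$$

This operator is self-adjoint, and $\langle b,Pb\rangle=\|\sum w_ib_{ij}N_{ij}\|_F^2$. Thus $0\preceq P\preceq I$ by Lemma 4.2. Summing (4.4) over $j$ gives

$$y=\beta\,\Pi(I-P)\Pi y+y^0,\qquad y_i^0=\frac{\operatorname{tr}D_i-\operatorname{tr}(XN_i)}{\operatorname{tr}N_i},\qquad X=\sum_iw_iD_i. \tag{4.5}$$

Since $\beta=1-1/p$, this equation has a unique solution, and $\|y\|_\sigma\le p\|y^0\|_\sigma$. Hence (4.4) defines a linear map. The same nonsingularity, the implicit function theorem and the uniqueness in Lemma 3.1 prove the differentiability statement.

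For (i), put $g_{ij}=\sigma_{ij}\hat g_{ij}$. Then (4.4) becomes $\hat g=(I-P)(b+\beta\Pi\hat g)$. With $S=(I-P)^{1/2}$, its solution is $\hat g=Tb$, where

$$T=S(I-\beta S\Pi S)^{-1}S .$$

This operator is self-adjoint and lies between $0$ and $pI$.

For (ii), write $a_i(X)=\operatorname{tr}(|X|N_i)/\operatorname{tr}N_i$ for any symmetric $X$. Then $a_i(X)\le\|X\|_F$, and $\|a(X)\|_\sigma\le\|X\|_F$ by Lemma 4.2. As $\pm D_i\preceq3\gamma_iN_i$, the same lemma and (4.5) give in turn

$$\|X\|_F\le3\|\gamma\|_\sigma,\qquad \|y^0\|_\sigma\le6\|\gamma\|_\sigma,\qquad \beta\|y\|_\sigma\le6(p-1)\|\gamma\|_\sigma,\qquad \|E\|_F\le6p\|\gamma\|_\sigma .$$

By (4.4), $\pi_i\le\beta|y_i|+\gamma_i+a_i(E)$, which yields the first bound in (4.3). Summing (4.4) over $j$ also shows that $|y_i|\le p(3\gamma_i+a_i(E))$, which yields the second. □

We can now prove the central estimate.

**Lemma 4.4** *The Jacobian $G'(x)$ satisfies*

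$$\|(G'(x)-M(x))h\|_x^*\le\Big(1-\frac1{8p}\Big)\|h\|_x\qquad\text{for all }x\in\Omega\text{ and all }h .$$

**Proof.** By (2.2), $\dot N_{ij}=b_{ij}(h)N_{ij}+D_{ij}$, where

$$b_{i1}(h)=2\tau_i,\qquad b_{i2}(h)=\tau_i+\tau_{m+i},\qquad b_{i3}(h)=2\tau_{m+i},$$

$D_{i3}=0$ and, for every vector $y$,

$$y^TD_{i1}y=2(u_i^Ty)(Y_i^Ty)^T\nabla^2\phi_i\,Y_i^Th,\qquad y^TD_{i2}y=2K^2(u_{m+i}^Ty)(Y_i^Ty)^TY_i^Th .$$

The three scales in $N_i$ and the arithmetic-geometric mean inequality give

$$\pm D_{ij}\preceq\frac{\|Y_i^Th\|}{K}\,N_i. \tag{4.6}$$

Furthermore, by (3.2),

$$\|b(h)\|_\sigma^2\le2\sum_rv_r\tau_r^2\le\frac{\|h\|_x^2}{2p}. \tag{4.7}$$

We have $G'h=\sum_rv_r\dot u_r+\sum_r\dot v_ru_r$. Take a second vector $h'$ and put $\tau_r'=u_r^Th'$. By (2.2), (3.2) and Lemma 4.3,

$$h'^TG'h=h'^TM_0h+\langle Tb(h),b(h')\rangle+R_1+R_2, \tag{4.8}$$

where

$$M_0=\sum_rv_ru_ru_r^T+\sum_iv_iY_i\nabla^2\phi_i\,Y_i^T,\qquad R_1=\theta\sum_i\sigma_i(\Pi Tb(h))_i(\tau_i'+\tau_{m+i}'),$$

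$$R_2=\sum_{i,j}\mathcal L(D)_{ij}\big[b_{ij}(h')+\theta(\tau_i'+\tau_{m+i}')\big].$$

The first two terms in (4.8) define a symmetric matrix $M_1$. Since $T\succeq0$ and $\kappa\le p$, we have $M_1\succeq M/(4p)$. Since $T\preceq pI$ and $1+2p\le4p$, (4.7) gives $M_1\preceq M$. Therefore

$$|h'^T(M_1-M)h|\le\Big(1-\frac1{4p}\Big)\|h\|_x\|h'\|_x .$$

By (4.1) and (4.7),

$$|R_1|\le\theta\,p\,\frac{\|h\|_x}{\sqrt{2p}}\,\sqrt{32p}\,\|h'\|_x=\frac{\|h\|_x\|h'\|_x}{16p}.$$

For $R_2$, apply Lemma 4.3(ii) with $\gamma_i=\|Y_i^Th\|/K$. By (4.1), $\|\gamma\|_\sigma\le8p\|h\|_x/K$. Hence

$$|R_2|\le4\sum_i\sigma_i\pi_i(|\tau_i'|+|\tau_{m+i}'|)\le\frac{384\sqrt{32}\,p^{5/2}}{K}\|h\|_x\|h'\|_x\le\frac{\|h\|_x\|h'\|_x}{16p},$$

because $16\cdot384\sqrt{32}<20^{7/2}$. Adding the three bounds completes the proof. □

The last lemma of this section takes the place of self-concordance.

**Lemma 4.5** *Suppose that $x\in\Omega$ and $L\|h\|_x\le1$. Then, for all $\alpha\in[0,1]$, we have $x+\alpha h\in\Omega$ and*

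$$e^{-2L\|h\|_x}M(x)\preceq M(x+\alpha h)\preceq e^{2L\|h\|_x}M(x).$$

**Proof.** We first show that, at every point of $\Omega$ and for every $h$,

$$\pm\dot M\preceq L\|h\|_xM. \tag{4.9}$$

By (4.6) and the formulae preceding it, $\pm\dot N_{ij}\preceq3|h|_iN_i$. Lemma 4.1 and Lemma 4.3(ii), applied to $\dot N$, give

$$\pi_i\le(9p\rho+144p^3)\|h\|_x\le10p\rho\|h\|_x .$$

For $r\in\{i,m+i\}$, it follows that

$$|\dot v_r|\le4\sigma_i\pi_i\le2560\,p^3\rho\|h\|_x\,v_r .$$

Now fix a vector $y$. By (2.2), each of $(u_i^Ty)^2$, $\|Y_i^Ty\|^2$ and $(u_{m+i}^Ty)^2$ has a derivative of magnitude at most $3|h|_i|y|_i^2$. Their coefficients in $y^TMy$ sum to at most $27p\sigma_i$. By Lemma 4.1, these derivatives contribute at most $5184\,p^3\rho\|h\|_x\|y\|_x^2$ to $|y^T\dot My|$. As $L=8000p^3\rho$, we obtain (4.9).

Assume that $h\ne0$, and put $\psi(\alpha)=\|h\|_{x+\alpha h}$. While the segment remains in $\Omega$, (4.9) gives $|(1/\psi)'|\le L/2$, and hence $\psi(\alpha)\le2\|h\|_x$. By (4.2), each $\log s_r$ then has a bounded derivative. No slack, and in particular no denominator, can tend to zero. The whole segment therefore lies in $\Omega$, and integrating (4.9) gives the result. □

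## 5 Global convergence analysis

We first justify the stopping test.

**Lemma 5.1** *If $(x,\nu)$ is centred, then $f(x)\le f(y)+6n\nu$ for all $y\in\Omega\cap\mathcal B$.*

**Proof.** Let $h=y-x$ and $\alpha_r=1-\tau_r(h)$. Then $\alpha_{m+i}=d_i(y)/d_i(x)>0$. With $\zeta_i'=z_i(y)/d_i(y)$, formula (2.3) gives

$$c_i(y)-c_i(x)-\nabla c_i(x)^Th=d_i(y)\big[\phi_i(\zeta_i')-\phi_i(\zeta_i)-\nabla\phi_i(\zeta_i)^T(\zeta_i'-\zeta_i)\big]\ge\frac{d_i(y)}{2\kappa}\|\zeta_i'-\zeta_i\|^2 .$$

The left side is at most $s_i\alpha_i$, and $\zeta_i'-\zeta_i=\sqrt{s_id_i(x)}\,Y_i^Th/d_i(y)$. Hence

$$\alpha_i\ge0,\qquad \|Y_i^Th\|^2\le2\kappa\,\alpha_i\alpha_{m+i}. \tag{5.1}$$

Put $W=\sum_rv_r$ and $U=\sum_rv_r\alpha_r=W-G^Th\ge0$. We have both $|\tau_r|\le1+\alpha_r$ and $|\tau_r|\le\rho\|h\|_x$. Thus (3.4) and (5.1) give

$$\|h\|_x^2\le4p\rho\|h\|_x(W+U)+2\kappa U(1+\rho\|h\|_x).$$

If $\rho\|h\|_x\ge1$, this implies that $\|h\|_x\le8p\rho(W+U)$. The same bound is obvious otherwise, because $W\ge2$. As $8p\rho\omega\le1$, convexity and (3.5) yield

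$$\frac{f(x)-f(y)}\nu\le-\frac{\xi^Th}\nu\le G^Th+\omega\|h\|_x\le(W-U)+(W+U)\le6n .\qquad\square$$

**Theorem 5.2** *Assume that AS1–AS3 hold. Then Algorithm 3.1 is well defined, every pair $(x_k,\nu_k)$ is centred, and*

$$f(x_k)-\inf_{\Omega\cap\mathcal B}f\le6n\nu_0(1+\delta)^{-k},\qquad \delta^{-1}=64q^{13}\sqrt n .$$

**Proof.** By Lemma 5.1, it suffices to show that an iteration preserves (3.5). Let $(x,\nu)$ be centred, with associated vector $\xi$. Define $\tilde G$ and $\tilde M$ by (3.4) with $\tilde v$ in place of $v$. Lemmas 3.1 and 4.1 give

$$\|\tilde G-G(x)\|_x^*\le\rho\eta=\chi\omega,\qquad \pm(\tilde M-M(x))\preceq5p\rho^2\eta\,M(x)\preceq\chi M(x). \tag{5.2}$$

The model (3.6) equals $f(x+h)+\nu(\tilde G^Th+\frac12h^T\tilde Mh)$. It is strongly convex, so Step 3 has a unique solution $h$. With $x^+=x+h$, there is a vector $\xi^+\in\nabla f(x^+)+\mathcal N(x^+)$ such that

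$$\xi^+/\nu+\tilde G+\tilde Mh=0. \tag{5.3}$$

By convexity, $(\xi^+-\xi)^Th\ge0$. Consequently

$$(1-\chi)\|h\|_x^2\le h^T\tilde Mh\le-(\xi/\nu+\tilde G)^Th\le(1+\chi)\omega\|h\|_x ,$$

and $\|h\|_x\le(1+3\chi)\omega$. In particular, $2L\|h\|_x\le\chi$. By Lemma 4.5, the points $x_\alpha=x+\alpha h$ with $\alpha\in[0,1]$ lie in $\Omega$, and $M(x_\alpha)$ lies between $e^{-\chi}M(x)$ and $e^{\chi}M(x)$.

Let $g=\xi^+/\nu+G(x^+)$. From (5.3),

$$g=\int_0^1\big(G'(x_\alpha)-M(x_\alpha)\big)h\,d\alpha+\int_0^1\big(M(x_\alpha)-\tilde M\big)h\,d\alpha+G(x)-\tilde G .$$

Use Lemma 4.4, (5.2), the identity $1/(8p)=20\chi$ and the bound $e^\chi\le1+2\chi$. They give

$$\|g\|_x^*\le\big[e^\chi(1-20\chi)+3\chi\big]\|h\|_x+\chi\omega\le\big[(1-15\chi)(1+3\chi)+\chi\big]\omega\le(1-11\chi)\omega .$$

Hence $\|g\|_{x^+}^*\le e^{\chi/2}\|g\|_x^*\le(1-10\chi)\omega$. Finally, let $\nu^+=\nu/(1+\delta)$. By (4.2),

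$$\|\xi^+/\nu^++G(x^+)\|_{x^+}^*=\|(1+\delta)g-\delta G(x^+)\|_{x^+}^*\le(1-10\chi)\omega+\delta\big(\omega+\tfrac12\sqrt n\big)\le\omega .$$

Thus $(x^+,\nu^+)$ is centred. □

## 6 Complexity analysis

We now remove AS3 and the need for a centred starting pair. The set $\Omega$ may be empty.

For $t>0$, let $d_i(x,t)=1$ if $d_i\equiv1$, and $d_i(x,t)=d_i(x)+t$ otherwise. Put

$$c_i(x,t)=d_i(x,t)\,\phi_i\!\left(\frac{z_i(x)}{d_i(x,t)}\right)+l_i(x)-t .$$

We call $x\in\mathcal B$ *$t$-feasible* if $d_i(x,t)>0$ and $c_i(x,t)\le0$ for all $i$. When $d_i\equiv1$, this means that $c_i(x)\le t$. For a cone constraint, it implies that $\|z_i(x)\|\le d_i(x)+2t$.

AS2 gives

$$0\le\zeta^T\nabla\phi_i(\zeta)-\phi_i(\zeta)\le\tfrac12\|\zeta\|^2, \tag{6.1}$$

so $\partial c_i/\partial t\le-1$. We call $x$ *feasible* if it is $t$-feasible for every $t>0$. This agrees with (1.2) where $d_i(x)>0$. It also admits points where $d_i=0$, $z_i=0$ and $l_i\le0$, such as the apex of a cone.

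**AS4:** A point $\bar x\in\mathcal B$ and a number $\Gamma\ge1$ are known such that:

- $f$ has a minimizer $x_*$ over the feasible points, with $\|x_*-\bar x\|\le\Gamma$;
- the linear parts of $d_i$, $z_i$, $l_i$ and their values at $\bar x$ have norms at most $\Gamma$;
- $\|\nabla f(x)\|\le\Gamma$ whenever $\|x-\bar x\|\le2\Gamma$.

Given $\varepsilon\in(0,1)$, set $\Theta=1+3\Gamma^2/\varepsilon$ and consider the problem

$$\min_{(x,t)\in\mathcal B\times\Re}\ f(x)+\Theta t\quad\text{subject to}\quad c_i(x,t)\le0\ \ (1\le i\le m),\quad -t\le0,\quad \frac{\|x-\bar x\|^2}{2\Gamma^2}-1\le0. \tag{6.2}$$

It has $n'=n+1$ variables and $m+2$ general constraints, and it satisfies AS1–AS3. In this section, the constants (3.1) and the notation of Section 3 refer to (6.2). In particular, $p=O(\kappa+\log2mn)$.

**Theorem 6.1** *Assume that AS1, AS2 and AS4 hold, and let $\varepsilon\in(0,1)$. Put $t_0=96\rho n'\Gamma^5/\omega$. Let $\tilde G=(\tilde G_x,\tilde G_t)$ be the vector $\sum_r\tilde v_ru_r$ computed at $(\bar x,t_0)$, and put $\nu_0=\Theta/|\tilde G_t|$. Then $((\bar x,t_0),\nu_0)$ is centred for (6.2). Started from this pair, Algorithm 3.1 stops after*

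$$O\Big(p^{13}\sqrt n\,\log\frac{np\Gamma}{\varepsilon}\Big)$$

*iterations, at a point $(x,t)$ such that $x$ is $\varepsilon$-feasible and $f(x)\le f(x_*)+\varepsilon$. The implied constant is absolute.*

**Proof.** We first estimate the data at $(\bar x,t_0)$. Since $t_0\ge4\Gamma^2$, each denominator is either $1$ or at least $3t_0/4$. Hence $\|\zeta_i\|\le\Gamma$, and the first term of $c_i(\bar x,t_0)$ lies in $[0,\Gamma^2/2]$. The slacks of the first $m+1$ constraints therefore lie in $[t_0/2,2t_0]$.

By (2.3) and (6.1), the gradients of these constraints have norm at most $4\Gamma^3$ and last component at most $-1$. The gradient of the ball constraint vanishes. It follows that every $u_r$, including those of the denominators, has norm at most $8\Gamma^3/t_0$ and a nonpositive last component. For the first $m+1$ constraints, that component is at most $-1/(2t_0)$.

The matrix $N_i$ of the ball constraint has rank $n$, so its value of $\Psi_i$ is at most $n$ for any positive argument. The remaining $\Psi_i$ thus sum to at least one. From (3.3) we deduce that

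$$\|\tilde G\|\le\frac{24n'\Gamma^3}{t_0},\qquad \tilde G_t\le-\frac{\theta}{2t_0}. \tag{6.3}$$

Take $\xi=(\nabla f(\bar x),\Theta)$. By the choice of $\nu_0$, we have $\xi/\nu_0+\tilde G=(g,0)$, where

$$\|g\|\le(\Gamma/\Theta+1)\|\tilde G\|\le48n'\Gamma^4/t_0 .$$

Applying (4.2) to the ball constraint shows that the $x$-part of any vector $h$ has Euclidean norm at most $\rho\Gamma\|h\|_{(\bar x,t_0)}$. Thus $(g,0)$ has dual norm at most $\rho\Gamma\|g\|\le\omega/2$. With the first bound in (5.2), this proves (3.5).

By (6.3), $\nu_0\le2\Theta t_0/\theta$. The algorithm therefore stops after $O(\delta^{-1}\log(12n'\Theta t_0/(\theta\varepsilon)))$ iterations, which is the stated order.

For every $t'>0$, the point $(x_*,t')$ strictly satisfies all general constraints of (6.2). Applying Theorem 5.2 and letting $t'$ tend to zero, we find that the final iterate satisfies

$$f(x)+\Theta t\le f(x_*)+\varepsilon .$$

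As $t>0$, this gives the bound on $f(x)$. The ball constraint gives $\|x-\bar x\|\le\sqrt2\,\Gamma$, so AS4 implies that $f(x_*)-f(x)\le3\Gamma^2$. Hence $t\le(3\Gamma^2+\varepsilon)/\Theta=\varepsilon$. The point $x$ is $t$-feasible, and therefore $\varepsilon$-feasible. □

We next count operations in exact real arithmetic, treating a real power or logarithm as one operation.

**Corollary 6.2** *Let $f$ be a convex quadratic, and let $\mathcal B$ be defined by at most $n$ linear equations. Suppose that each of the $m$ general constraints is linear, convex quadratic, or of the form $\|z_i(x)\|\le d_i(x)$, with the quadratic $\|z_i(x)\|^2$ given by its coefficients. If AS4 holds and $\varepsilon\in(0,1)$, then*

$$O\Big(p^{15}\sqrt n\,(mn^2+n^3)\log\frac{np\Gamma}\varepsilon\Big),\qquad p=O(\log2mn),$$

*operations produce a point of $\mathcal B$ that violates no constraint by more than $2\varepsilon$ and satisfies $f(x)\le f(x_*)+\varepsilon$.*

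**Proof.** Here $\kappa=1$. The quantities $Z_i^TZ_i$, $Z_i^T\zeta_i$ and $\|\zeta_i\|^2$ are obtained from the Hessian, gradient and value of $\|z_i\|^2$. Thus $c_i$, $\nabla c_i$ and $Y_iY_i^T$ cost $O(n^2)$ operations for each $i$.

An application of $\Psi$ requires forming $H$, inverting it and taking $O(m)$ inner products of matrices. This costs $O(mn^2+n^3)$, and Step 2 makes $O(p^2)$ applications. Step 3 is one linear system of order $O(n)$. The result follows from Theorem 6.1. □

## 7 Extensions

### 7.1 Other constraints in the subproblem

The proofs use only that $\mathcal B$ is closed and convex. Theorems 5.2 and 6.1 therefore hold for any such set over which (3.6) can be minimized, and the iteration bound does not depend on its description. If $\mathcal B$ lies in a known affine subspace of dimension $n_0\ge1$, we may work in orthonormal coordinates on that subspace and replace $n$ by $n_0$.

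### 7.2 Constraints that cannot be stored

The weights need not be kept in memory. Indeed, $\sigma_i^\ell$ can be recomputed from the $i$-th constraint and the inverses of $H(\sigma^0),\dots,H(\sigma^{\ell-1})$. Each of these matrices, and then the model (3.6), can be accumulated in one pass over the constraints.

In the setting of Corollary 6.2, the algorithm thus needs $O(p^{15}\sqrt n\log(np\Gamma/\varepsilon))$ passes and storage for $O(p^2n^2)$ real numbers. For linear programming, this use of Lewis weights is due to Liu et al. (2023).

## 8 Conclusion

For convex problems satisfying AS1, AS2 and AS4, suitably chosen scalar multipliers and separate penalty parameters reduce the number of steps to the order of $\sqrt n$. The remaining factors are polynomial in $\kappa$ and $\log 2mn$, and logarithmic in the data bound and the accuracy. The class includes convex quadratically constrained and second-order cone programs, and linear constraints may be left to a specialized solver.

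We have not tried to minimize the exponent of $p$. The analysis does not settle whether the same bound is attainable with the classical first-order multiplier update, or for constraints described only by arbitrary self-concordant barriers.
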